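\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\qed}{\hfill\rule{7pt}{7pt}}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qed\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\G}{{\cal G}}
\newcommand{\sq}{{\rm sq}}
\newcommand{\poly}{{\rm poly}}
\newcommand{\ra}{{\rangle}}

\title{Quantum versus Classical Learning of Hidden Periodic Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a quantum algorithm which recovers a hidden layer of periodic threshold
units, whatever function is computed on top of it. The target is
$f(x)=g(\sq(w_1\cdot x+\beta_1),\dots,\sq(w_m\cdot x+\beta_m))$, where $\sq$ is the
square wave, $g$ is an arbitrary Boolean function, and $x$ is uniform on an integer
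grid with $b$ bits per coordinate. We assume that $m=O(b^{1/4})$ and that the weights
are bounded and satisfy a Diophantine condition which random weights satisfy with
overwhelming probability. From quantum examples the algorithm finds every influential
unit in polynomial time, with no dependence on the complexity of $g$.

It follows that $f$ is efficiently learnable from quantum examples if $g$ is available
as a black box. The same holds if $g$ is unknown but lies in an efficiently learnable
class closed under fixing and negating variables, such as DNF formulae or automata.
For black-box $g$, learning with adaptive classical queries unconditionally takes
$2^{\Omega(m)}$ queries. For automata, we show under Goldreich's conjecture on
expander-based generators that no polynomial-time classical algorithm learns from
random examples and nonadaptive membership queries.
\end{abstract}

\section{Introduction}

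\subsection{Motivation}

Servedio and Gortler \cite{SG} proved that quantum queries and quantum examples save at
most a polynomial factor in the amount of information needed for learning. Their cubic
bound for membership queries is now known to be tight \cite{AGM}. Any larger advantage
must therefore be computational. They obtained such an advantage for classes built from
cryptosystems, and Servedio \cite{Ser} later did so for exact learning from any one-way
function. Their paper closes by asking for efficient quantum learning algorithms for
natural concept classes.

The algorithms found for this purpose are mostly of two kinds. For DNF formulae
\cite{BJ}, juntas \cite{AS} and depth-three circuits \cite{ADGO}, quantum examples
achieve what classical membership queries can also achieve. Period finding
\cite{Simon,Shor,Hal} and hidden shift algorithms \cite{DHI,GRR} go far beyond classical
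queries, but they look for one group of periods or one shift of a known function.

We give an algorithm of the second kind for a basic task in learning, that of finding
the hidden features on which a target depends. Our features are periodic functions of
linear forms. Lewis, Gilboa and McClean \cite{LGM} showed how to learn a single periodic
neuron from quantum examples. We allow polynomially many units with incommensurable
periods, combined by an arbitrary function. Such a target need not have a period, and
all of its Fourier coefficients may be exponentially small.

\subsection{The results}

Let $T=2^b$ and $X=\{0,\dots,T-1\}^d$. Let $\sq(\theta)$ be $1$ if
$\theta\bmod 1\in[0,\frac12)$ and $-1$ otherwise. We write $\|\theta\|$ for the distance
from $\theta$ to the nearest integer. A {\em layer} of $m$ units is a map
$z:X\to\{\pm1\}^m$ given by
$$
z_j(x)=\sq(\theta_j(x)),\qquad \theta_j(x)=w_j\cdot x+\beta_j,\qquad
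w_j\in[-\tfrac15,\tfrac15]^d,\ \beta_j\in\R .
$$
The {\em frequency} $\alpha_j$ of unit $j$ is the first coordinate of $w_j$, and we
require $0<\alpha_1<\dots<\alpha_m$. The layer is {\em generic} if
\begin{equation}\label{eq:gen}
\|c\cdot\alpha\|\ge T^{-1/4}\quad\mbox{for all nonzero $c\in\Z^m$ with }
|c|_\infty\le H:=T^{1/(10m)} .
\end{equation}
An exponentially small random perturbation of the frequencies makes any layer generic
with overwhelming probability (Lemma \ref{lem:random}). The target is $f=g\circ z$ for
some $g:\{\pm1\}^m\to\{\pm1\}$. The {\em influence} $p_j$ of unit $j$ is the probability
that flipping bit $j$ of a uniform input changes the value of $g$.

Our main theorem is the following. Throughout, $b$ is assumed to be sufficiently large.

\begin{theorem}\label{thm:main}
Let $z$ be generic, let $g$ be arbitrary, and suppose that
$m+\log(d/\epsilon)=O(b^{1/4})$. There is a quantum algorithm which is given
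$m$, $\epsilon$ and uniform quantum examples of $f=g\circ z$, runs in time
$\poly(b,d,1/\epsilon)$, and has the following property with probability at least
$9/10$. For some set $J\supseteq\{j:p_j\ge\epsilon\}$, its output consists of one pair
$(\hat w_j,\hat\beta_j)$ for each $j\in J$, and
\begin{equation}\label{eq:acc}
|\hat w_j-w_j|_\infty\le\frac{\epsilon}{dT},\qquad
\|2(\hat\beta_j-\beta_j)\|\le\epsilon .
\end{equation}
\end{theorem}

Adding $\frac12$ to $\beta_j$ negates the unit, and $g$ can absorb this change, so the
factor $2$ in (\ref{eq:acc}) is necessary. Our second theorem uses the recovered layer
to learn $f$.

\begin{theorem}\label{thm:learn}
Under the hypotheses of Theorem \ref{thm:main}, $f$ can be learned to error $\epsilon$
from uniform quantum examples in each of the following cases.
\begin{enumerate}
\item[(a)] The learner has a quantum black box for $g$. The time is
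$\poly(b,d,1/\epsilon)$, and the hypothesis makes one call to $g$.
\item[(b)] $g$ is an unknown concept of size $s=2^{O(b^{1/4})}$ in a class $\G$ which is
closed under fixing and negating variables and is efficiently learnable from uniform
quantum examples. The time is $\poly(b,d,s,1/\epsilon)$. In particular $\G$ may be the
class of DNF formulae or of automata.
\end{enumerate}
\end{theorem}

An {\em automaton} of width $s$ reads $z_1,\dots,z_m$ in order using $s$ states, and its
transitions may depend on the position. The waves $\sq(2^{-j}x)$ are the binary digits
of $x$. Part (b) thus covers the analogue of automata on binary numbers in which the
dyadic frequencies are replaced by unknown generic ones.

Our third theorem shows that classical queries cannot replace the quantum examples.

\begin{theorem}\label{thm:hard}
Let $d=1$ and $m=\lfloor b^{1/4}\rfloor$.
\begin{enumerate}
\item[(a)] There are a constant $c>0$ and a distribution on pairs $(g,z)$ with the
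following properties. With probability $1-o(1)$ the layer is generic and all influences
are at least $1/4$. Any algorithm making $2^{cm}$ adaptive classical queries to $f$ and
to $g$ predicts $f$ at a fresh uniform point with probability at most $\frac12+o(1)$.
It finds a number within $1/T$ of some $\alpha_j$ with probability $o(1)$.
\item[(b)] Under Goldreich's conjecture (Assumption \ref{ass:gold}), no polynomial-time
classical algorithm learns width-$m$ automata over generic layers to error $1/3$ from
uniform random examples and nonadaptive membership queries.
\end{enumerate}
\end{theorem}

Part (a) is consistent with \cite{SG}, since it charges for evaluations of $g$, which
stand in for computation. Part (b) involves no black box, but we have not been able to
extend it to adaptive queries.

The proof of Theorem \ref{thm:main} begins with Fourier sampling. Each sample is close
to $\sum_jk_jw_j$ modulo $1$ for an unseen random integer vector $k$. Lattice reduction
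reveals the linear dependencies among these vectors, and so determines them up to a
change of basis. To find the right basis we use the discontinuities of the square wave.
They give the coordinates of $k$ heavy tails, so the most extreme samples point almost
exactly along the coordinate axes.

\subsection{Organization}

Section \ref{sec:prelim} gives definitions and the known results which we use. Theorems
\ref{thm:main}, \ref{thm:learn} and \ref{thm:hard} are proved in Sections
\ref{sec:recover}, \ref{sec:learn} and \ref{sec:hard} respectively. Some routine
estimates are left to Appendix \ref{sec:app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Learning Models}

A {\em uniform quantum example} of $f:X\to\{\pm1\}$ is the state
$|X|^{-1/2}\sum_x|x,f(x)\ra$ \cite{BJ}, with the labels $1,-1$ stored as the bits $0,1$.
Measuring its last qubit in the Hadamard basis yields, with probability $\frac12$, the
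{\em phase state} $|f\ra=|X|^{-1/2}\sum_xf(x)|x\ra$.

To {\em learn $f$ to error $\epsilon$} is to output, with probability at least $2/3$, a
classical circuit which disagrees with $f$ on at most an $\epsilon$ fraction of $X$. The
confidence can be raised by repetition and testing. A learner is {\em nonadaptive} if it
chooses all its queries before it sees any label. When a variable of a concept is fixed,
it is deleted and the others keep their order. Closure under fixing and negating
variables means that these operations do not increase the size.

\subsection{Generic Layers}

Put $\lambda=b^{1/4}$. A quantity is {\em moderate} if it is $2^{O(\lambda)}$ and
{\em negligible} if it is $2^{-\Omega(\lambda^2)}$. Thus any polynomial in
$b,d,s,1/\epsilon$ is moderate, whereas $H=2^{\Omega(\lambda^3)}$. An event is
{\em likely} if it has probability at least $0.999$. Each of our algorithms relies on
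fewer than thirty likely events. The letter $C$ denotes a sufficiently large absolute
constant, which may change between uses. For an integer $\Delta$, we write $x+\Delta$
for $x$ with $\Delta$ added to its first coordinate.

The next three lemmas are proved in Appendix \ref{sec:app}.

\begin{lemma}\label{lem:random}
Suppose the frequencies are independent and each is uniform on an interval of length at
least $T^{-1/10}$. Then (\ref{eq:gen}) fails with negligible probability. Also, if
$\alpha$ is uniform on an interval of length $\ell\le1$ and $\beta$ is uniform on
$[0,1)$, then $\Pr[\sq(\alpha t+\beta)\ne\sq(\alpha t'+\beta)]\ge\ell/8$ for any distinct
integers $t,t'$.
\end{lemma}

A {\em box} in the torus $(\R/\Z)^m$ is a product of arcs.

\begin{lemma}\label{lem:equi}
Let the layer be generic. For any $N\ge\sqrt T$, the fraction of the points $t\alpha$,
$0\le t<N$, which lie in a given box is within $2^{O(m)}/H$ of its volume. Consequently,
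for uniform $x\in X$, the probability that $\theta(x)$ lies in a given union of
$2^{O(m)}$ disjoint boxes differs negligibly from the volume of that union.
\end{lemma}

\begin{lemma}\label{lem:shift}
Let the layer be generic. Suppose that for each $j$ in a set $J$ we are given $\alpha_j$
to within $1/T$, together with a rational number $y_j$. In polynomial time we can find
an integer $\Delta$ with $|\Delta|\le T^{2/3}$ such that $\|\Delta\alpha_j-y_j\|$ is
negligible for all $j\in J$.
\end{lemma}

\subsection{Known Tools}

\begin{fact}[\cite{LLL,Babai,KB}]\label{fact:lll}
Given a basis of a full-rank lattice in ${\mathbb Q}^r$, one can find in polynomial time
a nonzero lattice vector at most $2^{(r-1)/2}$ times as long as the shortest one. One
can also find a lattice point at most $2^{r/2}$ times as far from a given target as the
closest one. Systems of linear equations can be solved over $\Z$ in polynomial time.
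\end{fact}

\begin{fact}[\cite{HW}]\label{fact:net}
For any distribution on $\R^m$, it is likely that $M\ge2$ independent draws meet every
halfspace of probability at least $Cm(\log M)/M$.
\end{fact}

\begin{fact}[\cite{Bakshi}, Theorem 1.5; see also \cite{Cramer}]\label{fact:mps}
Given copies of an $r$-qubit matrix product state of bond dimension $s$, a quantum
algorithm running in time $\poly(r,s,1/\epsilon)$ outputs, with probability $0.99$, a
classical description of a matrix product state which has fidelity at least
$1-\epsilon$ with it.
\end{fact}

\section{Recovering the Hidden Layer}\label{sec:recover}

In this section and the next the layer is generic.

\subsection{Fourier Samples}

Let $\kappa$ be a random odd integer with $\Pr[\kappa=a]=4/(\pi^2a^2)$. These
probabilities are the squared Fourier coefficients of $\sq$. Comparison with an integral
gives
\begin{equation}\label{eq:tail}
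\Pr[|\kappa|>x]\le\frac2x\quad(x>0),\qquad\quad
\Pr[\kappa>x]\ge\frac1{16x}\quad(x\ge1).
\end{equation}
Define a distribution $\mu$ on $\Z^m$ as follows. Draw $S\subseteq[m]$ with probability
$\hat g(S)^2$, and draw independent copies $\kappa_1,\dots,\kappa_m$ of $\kappa$. Put
$k_j=\kappa_j$ for $j\in S$ and $k_j=0$ otherwise. By the usual formula for influences,
$\Pr[k_j\ne0]=p_j$.

A {\em Fourier sample} $\xi\in(\R/\Z)^d$ is obtained by applying the Fourier transform
over $\Z_T^d$ to $|f\ra$, measuring, and dividing the outcome by $T$.

\begin{lemma}\label{lem:fourier}
Up to negligible variation distance, a Fourier sample has the form
$$
\xi\equiv\sum_jk_jw_j+\nu\pmod 1,
$$
where $k$ has distribution $\mu$ and, conditioned on any value of $k$, each coordinate
of $\nu$ exceeds $E/T$ in absolute value with probability at most $1/E$, for every
$E\ge1$.
\end{lemma}

The proof is in Appendix \ref{sec:app}. We take only a moderate number of samples, so we
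treat this description as exact. We call $k$ the {\em index} of the sample. The
algorithm does not see it.

For a list $R=(k^1,\dots,k^M)$ of indices and $v\in\R^m$, let
$$
|v|_R=\min\Big\{\sum_h|a_h|:\ \sum_ha_hk^h=v\Big\},
$$
with $|v|_R=\infty$ if $v$ is outside their span. Let $e_1,\dots,e_m$ be the standard
basis, and put $\eta_M=Cm(\log M)/M$. The following consequence of the heavy tails holds
for every $g$, however its influences are distributed.

\begin{lemma}\label{lem:hull}
It is likely that $|e_j|_R\le\eta_M/p_j$ for every $j$ with $p_j\ge\eta_M$.
\end{lemma}
\begin{proof}
By Fact \ref{fact:net} we may assume that $R$ meets every halfspace of probability at
least $\eta_M/32$. By linear programming duality, $|e_j|_R$ is the supremum of $|c_j|$
over vectors $c$ with $|c\cdot k^h|\le1$ for all $h$. Suppose that such a $c$ has
$|c_j|>1/x$, where $x=p_j/\eta_M\ge1$.

Condition on any $S$ containing $j$. Then $c_jk_j>1$ with probability at least $1/(16x)$
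by (\ref{eq:tail}). Independently, $\sum_{l\ne j}c_lk_l\ge0$ with probability at least
$\frac12$ by symmetry. So the halfspace $\{k:c\cdot k>1\}$ has probability at least
$p_j/(32x)=\eta_M/32$. It contains no member of $R$, which is a contradiction.
\end{proof}

\subsection{Decoding the Indices}

\begin{lemma}\label{lem:decode}
Let $M_0$ be moderate. There is a polynomial-time algorithm which takes
$M=\poly(m,M_0)$ Fourier samples and, with probability at least $0.99$, outputs a matrix
$K$ of the following form. Its rows are the first $M_0$ indices, except that zero
columns are deleted and the other columns are permuted and multiplied by signs. On this
event $K$ is a fixed function of the $M$ indices, not depending on the errors $\nu$.
\end{lemma}
\begin{proof}
Let $M_1=\lceil CmM_0\log(2m)\rceil$. Choose $M=\poly(M_1)$ so large that
$P:=M^{1/100}$ is at least $CmM_1\log M$. In particular $\eta_M\le P/M$. Regard the list
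$R$ of all $M$ indices as the rows of a matrix. We assume the following events.
\begin{enumerate}
\item[(i)] All entries of $R$ are at most $MP$ in absolute value, and so is $T\nu_1$ for
every sample.
\item[(ii)] In the first $M_1$ rows all entries are at most $P$ in absolute value, and
only columns with $p_j\ge1/P$ are nonzero.
\item[(iii)] Each column which is nonzero in the first $M_0$ rows has an entry $\pm1$ in
the first $M_1$ rows.
\item[(iv)] The conclusion of Lemma \ref{lem:hull} holds for $R$.
\item[(v)] If $k\in R$ and $|k_j|>M/P^3$, then $|k-k_je_j|_R\le P^8/M$.
\end{enumerate}
Events (i) and (ii) are likely by union bounds. For (iii), it is likely that all the
columns in question have $p_j\ge1/(1000mM_0)$, and each row has $|k_j|=1$ with
probability $8p_j/\pi^2$.

For (v), put $x=P^8/(mM)\le1$. Call the entry $k_l$ {\em costly} if either $p_l<\eta_M$
and $k_l\ne0$, or $p_l\ge\eta_M$ and $|k_l|\eta_M/p_l>x$. By (\ref{eq:tail}) this has
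probability at most $2\eta_M/x\le2m/P^7$. For $j\ne l$ the variable $\kappa_j$ is
independent of $k_l$, and $|\kappa_j|>M/P^3$ with probability at most $2P^3/M$. Hence
the probability that some row has both $|k_j|>M/P^3$ and a costly entry in another
column is at most $4m^3/P^4$. If no row does, then (v) follows from (iv) and the
triangle inequality.

\medskip\noindent{\em Step 1: linear dependencies.}
Let $\xi^1,\dots,\xi^{r+1}$ be the first coordinates of $r+1$ samples, with indices
$k^1,\dots,k^{r+1}$ of which the first $r$ are linearly independent. Put
$Z=\lceil\sqrt T\rceil$ and $A=(2mMP)^m=2^{O(\lambda^2)}$. Consider the lattice
$$
\Big\{\Big(a,\ Z\big(\textstyle\sum_ha_h\xi^h+y\big)\Big):\ a\in\Z^{r+1},\ y\in\Z\Big\}.
$$
If $k^{r+1}$ depends on the others, Cramer's rule gives an integer relation of length at
most $A$. By (i) this yields a lattice vector of length at most $2A$, so Fact
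\ref{fact:lll} finds a nonzero vector of length at most $2^{m+1}A$.

Conversely, any nonzero lattice vector this short has $a\ne0$. The vector
$c=\sum_ha_hk^h$ then satisfies $|c|_\infty=2^{O(\lambda^2)}\le H$ and
$\|c\cdot\alpha\|\le2^{O(\lambda^2)}/Z<T^{-1/4}$. By (\ref{eq:gen}) we have $c=0$.

We can therefore decide dependence and find the relation when there is one. One pass
through the samples selects a basis $B\subseteq R$ of the span of $R$ and gives the exact
rational coordinates of every index in that basis. The rest of the algorithm uses only
these coordinates.

\medskip\noindent{\em Step 2: an extremal basis.}
While some index has a coordinate of absolute value greater than $2$, exchange it with
the corresponding member of $B$. Each exchange at least doubles the volume of the
parallelepiped spanned by $B$. This volume lies between $1$ and $A$, so the process stops
after at most $\log_2A$ exchanges. Write $\gamma_u(v)$ for the coefficient of $u\in B$
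in the expansion of $v$. We now have
\begin{equation}\label{eq:span}
|\gamma_u(v)|\le2|v|_R .
\end{equation}

Let $p_j\ge1/P$. By (iv) and (\ref{eq:span}), $e_j$ is a combination of members of $B$
with coefficients at most $2P^2/M$. So some $u\in B$ has $|u_j|\ge M/(2mP^2)>M/P^3$. Fix
such a $u$ and call it the {\em leader} of $j$.

No $u$ leads two columns $j$ and $l$. Otherwise (i) would give
$|u-u_je_j|_R\ge|u_l|/(MP)>P^{-4}$, contradicting (v).

If $u$ leads $j$ then $e_j=(u-(u-u_je_j))/u_j$. By (v) and (\ref{eq:span}), each
coordinate of $e_j$ is therefore within $2P^{11}/M^2$ of the corresponding coordinate of
$u/u_j$. Using (ii), we conclude that each of the first $M_1$ indices $k$ satisfies
\begin{equation}\label{eq:coord}
\gamma_u(k)=
\begin{cases}
k_j/u_j\pm P^{13}/M^2&\mbox{if $u$ leads $j$,}\\
\pm P^{13}/M^2&\mbox{if $u$ leads no column,}
\end{cases}
\end{equation}
where $\pm$ denotes an error of at most the stated size.

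\medskip\noindent{\em Step 3: rounding.}
Since $|u_j|\le MP$, equation (\ref{eq:coord}) shows that $|\gamma_u(k)|>M^{-3/2}$
exactly when $u$ leads a column $j$ with $k_j\ne0$. Keep those $u\in B$ for which this
happens for one of the first $M_0$ indices. They are precisely the leaders of the
columns we want.

For each such $u$, let $t_u$ be the least value of $|\gamma_u(k)|$ exceeding $M^{-3/2}$
among the first $M_1$ indices. By (iii) and (\ref{eq:coord}) we have
$|u_j|t_u=1\pm P^{14}/M$. Hence $\gamma_u(k)/t_u$ is within $3P^{15}/M<\frac12$ of
${\rm sign}(u_j)k_j$. Rounding to the nearest integer gives the required column.
\end{proof}

\subsection{Recovering the Weights}

\begin{lemma}\label{lem:weights}
Let $1/\tau$ and $1/\delta$ be moderate. In time $\poly(b,d,1/\tau,1/\delta)$ and with
probability at least $0.98$, we can find vectors $\hat w_j$ with
$|\hat w_j-w_j|_\infty\le\delta/(dT)$ for all $j$ in some set
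$J\supseteq\{j:p_j\ge\tau\}$, and no other vectors.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:decode} with a sufficiently large $M_0=\poly(m,d,1/\tau,1/\delta)$.
It is likely that all entries of $K$ are at most $L=2000mM_0$ in absolute value. For
each column $j$ of $K$ we look for two row vectors $a$ and $a'$ with $aK=a'K=2e_j$. The
vector $a$ must be integral. The vector $a'$ is a basic solution of least $\ell_1$ norm,
found by linear programming. We keep the column if both exist and
$|a'|_1\le2\eta_{M_0}/\tau$.

We first show that every column with $p_j\ge\tau$ is kept. The condition on $a'$ is
Lemma \ref{lem:hull}, applied to the first $M_0$ indices. For $a$, consider the lattice
$\Lambda$ generated by the indices seen so far. Two indices which agree except that
$k_j=1$ in one and $k_j=-1$ in the other differ by $2e_j$. So as long as
$2e_j\notin\Lambda$, the next index enlarges $\Lambda$ with probability at least
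$4\tau/\pi^2$.

Each enlargement either raises the rank or at least halves the covolume, and the
covolume always lies between $1$ and $(mL)^m$. There can thus be only
$O(m^2\log(mL))$ enlargements. When $\tau M_0\ge Cm^2\log(mL)$, a Chernoff bound shows
that it is likely that $2e_j\in\Lambda$ at the end for all these $j$.

Next we bound the sizes of $a$ and $a'$. The vector $a'$ has at most $m$ nonzero entries,
with a common denominator $q'\le(mL)^m$. Choose a maximal independent set of rows of $K$
and a nonzero maximal minor $q$ of these rows. Then $q$ times any row of $K$ is an
integer combination of the chosen rows. We may therefore reduce the entries of $a$ at
all other rows modulo $|q|$. After this, Cramer's rule shows that
$|a|_1=2^{O(\lambda^2)}$.

Fix a coordinate $i\in[d]$. Let $\xi$ and $\nu$ now denote the vectors of $i$-th
coordinates of the first $M_0$ samples and of their errors. Except with negligible
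probability, $|\nu|_\infty\le T^{-1/2}$. The integer vector $c=q'(a-a')$ satisfies
$cK=0$, so $c\cdot\xi\equiv c\cdot\nu\pmod1$. Since $|c\cdot\nu|<\frac12$, we know
$c\cdot\nu$ as a real number. We can thus compute
$$
a\cdot\xi-\frac{c\cdot\nu}{q'}\ \equiv\ \pm2w_{j,i}+a'\cdot\nu\pmod1,
$$
where the sign does not depend on $i$.

The vectors $a'$ are determined by the indices, and together they involve at most $m^2$
samples. By Lemma \ref{lem:fourier} it is likely that all $d$ errors of all these
samples are at most $1000m^2d/T$. Then
$$
|a'\cdot\nu|\le\frac{2000m^2d\,\eta_{M_0}}{\tau T}\le\frac{\delta}{dT}
$$
by the choice of $M_0$. As $|2w_{j,i}|\le\frac25$, taking representatives in
$[-\frac12,\frac12)$ and halving gives $\pm w_j$ to the required accuracy. The sign is
determined by $\alpha_j\ge T^{-1/4}$.
\end{proof}

\subsection{Recovering the Offsets}

Once the frequencies are known, we can move one unit while the others stay almost still.

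\begin{lemma}\label{lem:probe}
Suppose we know $\alpha_l$ to within $1/T$ for all $l\in J$, and let
$\zeta=\sum_{l\notin J}p_l$. Let $j\in J$, and let $\delta\le\frac12$ be a positive
rational with $1/\delta$ moderate. From one copy of $|f\ra$ we can produce a point $x$
and a sign $\chi$ such that, up to negligible terms,
$$
\big|\Pr[\chi=-1]-2\delta p_j\big|\le\zeta,\qquad\quad
\Pr\big[\chi=-1\mbox{ and }\|2\theta_j(x)\|>3\delta\big]\le\zeta .
$$
\end{lemma}
\begin{proof}
Use Lemma \ref{lem:shift} to find $\Delta$ such that, modulo $1$ and up to negligible
errors, $\Delta\alpha_j$ is $\delta$ and $\Delta\alpha_l$ is $0$ for the other $l\in J$.
Choose a random parity. Pair $x$ with $x+\Delta$ whenever
$\lfloor x_1/|\Delta|\rfloor$ has that parity and both points lie in $X$. The pairs are
disjoint and cover all but a negligible fraction of $X$.

Measure which pair the state lies in. This gives a point $x$ whose distribution is
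negligibly far from uniform, together with the qubit
$(f(x)|0\ra+f(x+\Delta)|1\ra)/\sqrt2$. A Hadamard measurement reveals
$\chi=f(x)f(x+\Delta)$.

The events in the lemma are unions of $2^{O(m)}$ boxes, so by Lemma \ref{lem:equi} we
may take $\theta(x)$ to be uniform on the torus. Pass from $\theta$ to
$\theta+\Delta\alpha$ one coordinate at a time. Every intermediate point is uniform, so
moving coordinate $l$ changes the value of $g$ with probability
$2\|\Delta\alpha_l\|p_l$. These probabilities sum over $l\ne j$ to at most $\zeta$ plus
a negligible term. Moving coordinate $j$ can change the value only if $\theta_j$ is
within $\|\Delta\alpha_j\|$ of $0$ or $\frac12$. Both claims follow.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:main}:}
Put $\delta=\epsilon/5$, $N=\lceil C\log(2m)/(\delta\epsilon)\rceil$ and
$\tau=1/(2000m^2N)$. Apply Lemma \ref{lem:weights}, and then apply Lemma
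\ref{lem:probe} $N$ times to each unit found. Here $\zeta\le m\tau$.

A unit with $p_j\ge\epsilon$ gives $\chi=-1$ with probability at least $\delta\epsilon$
in each trial, so it is likely that every such unit does so at least once. It is also
likely that $\|2\theta_j(x)\|\le3\delta$ in every trial with $\chi=-1$.

Discard the units which never gave $\chi=-1$. For each remaining unit take a point $x$
at which it did, and set $\hat\beta_j=-\hat w_j\cdot x$. Then
$\hat\beta_j-\beta_j=-\theta_j(x)-(\hat w_j-w_j)\cdot x$, and hence
$\|2(\hat\beta_j-\beta_j)\|\le3\delta+2\delta=\epsilon$. \qed

\subsection{Discussion}

Shor's algorithm \cite{Shor} and Hallgren's version for irrational periods \cite{Hal}
see multiples of one frequency and separate them by continued fractions. Here each
sample mixes up to $m$ frequencies. If $g$ is the parity function, no index has
probability greater than $(4/\pi^2)^m$, so a search for heavy Fourier coefficients finds
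nothing.

Several of our steps have precedents. Kuperberg \cite{Kup} applies lattice reduction to
Fourier samples to solve the hidden subgroup problem over $\Z^k$. Recovering $\alpha$
from the numbers $k\cdot\alpha$ resembles the hidden subset sum problem, and Step 1 is
the orthogonal lattice idea which Nguyen and Stern \cite{NS} used for it (see also
\cite{CG}). The basis in Step 2 is the barycentric spanner of Awerbuch and Kleinberg
\cite{AK}. Finding a hidden basis from samples is the subject of independent component
analysis, including for heavy-tailed sources \cite{AGNR}. In our setting the coordinates
of $k$ are not independent, because $g$ couples them arbitrarily, and their influences
may lie at all scales. Lemmas \ref{lem:hull} and \ref{lem:decode} are what allow exact
decoding in spite of this.

\section{Learning over a Hidden Layer}\label{sec:learn}

\subsection{Converting Quantum Examples}

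Write $\hat\theta_j(x)=\hat w_j\cdot x+\hat\beta_j$ and
$\hat z(x)=(\sq(\hat\theta_j(x)))_{j\in J}$. By (\ref{eq:gen}) the frequencies are at
least $T^{-1/4}$ apart, so sorting the estimates puts $J$ in its true order. Computing
$\hat z(x)$ in superposition does not yet give a quantum example of $g$, because the
result is entangled with $x$. The next lemma removes this entanglement. Products of sign
vectors are taken coordinatewise.

\begin{lemma}\label{lem:convert}
Suppose that (\ref{eq:acc}) holds for all $j\in J$ with a parameter $\epsilon'$ for which
$1/\epsilon'$ is moderate. Let $g_0$ be a function of the variables in $J$ with
$\Pr[g\ne g_0]\le\zeta$, and put $\omega=\zeta+m\epsilon'$. Then for some
$\sigma\in\{\pm1\}^J$ the function $g'(y)=g_0(\sigma y)$ has the following properties.
\begin{enumerate}
\item $f=g'\circ\hat z$ outside an $O(\omega)$ fraction of $X$, and $\hat z(x)$ is within
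variation distance $O(\omega)$ of uniform.
\item An efficient reversible circuit maps a uniform quantum example of $f$ to a state
which has inner product $1-O(\omega)$ with the tensor product of a uniform quantum
example of $g'$ and a fixed state.
\end{enumerate}
\end{lemma}
\begin{proof}
By (\ref{eq:acc}), for each $j\in J$ the difference $\hat\theta_j(x)-\theta_j(x)$ stays
within $2\epsilon'$ of one of $0,\frac12$ modulo $1$ throughout $X$. Let $\sigma_j$ be
$1$ or $-1$ accordingly. The first property follows from Lemma \ref{lem:equi}.

For each $j\in J$, use Lemma \ref{lem:shift} to find a shift $\Delta_j$ which, up to
negligible errors, moves $\hat\theta_j$ by $\frac12$ and fixes the other $\hat\theta_l$.
For $y\in\{\pm1\}^J$ let $\Delta(y)=\sum_{j:y_j=-1}\Delta_j$. Our circuit applies the
injective map
$$
x\ \mapsto\ \big(\hat z(x),\ x-\Delta(\hat z(x))\big).
$$
Let $X_0$ be the set of $x_0\in\Z^d$ such that, for every $y$, the point $x_0+\Delta(y)$
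lies in $X$ and has $\hat z(x_0+\Delta(y))=y$. The image of the map contains
$\{\pm1\}^J\times X_0$.

A point $x$ is mapped into this product whenever $x_1$ is at least $T^{3/4}$ from both
ends of its range and each $\hat\theta_j(x)$ is at least $\epsilon'$ from $0$ and
$\frac12$. By Lemma \ref{lem:equi} this holds for all but an $O(m\epsilon')$ fraction of
$X$. Together with the first property, this shows that all but an $O(\omega)$ fraction
of the terms $|x,f(x)\ra$ are mapped to terms $|y,x_0,g'(y)\ra$ with $x_0\in X_0$. The
second property follows, the fixed state being the uniform superposition over $X_0$.
\end{proof}

Thus $Q$ converted examples are within trace distance $O(\sqrt{Q\omega})$ of $Q$ true
examples of $g'$. Note also that if the variables outside $J$ are fixed at random, the
resulting function $g_0$ satisfies
\begin{equation}\label{eq:fix}
{\mathbb E}\big[\Pr[g\ne g_0]\big]\le\sum_{l\notin J}p_l .
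\end{equation}

\subsection{Unknown Top Functions}

{\bf Proof of Theorem \ref{thm:learn}(b):}
Let $Q$ bound the number of examples which the learner for $\G$ uses on at most $m$
variables, for size $s$, error $\epsilon/2$ and confidence $0.99$. Run the algorithm of
Theorem \ref{thm:main} with parameter $\epsilon'=\epsilon/(CmQ)$. By (\ref{eq:fix}), some
restriction $g_0$ of $g$ to $J$ has $\Pr[g\ne g_0]\le m\epsilon'$. The function $g'$ of
Lemma \ref{lem:convert} belongs to $\G$ and has size at most $s$. Run the learner for
$\G$ on converted examples to obtain a hypothesis $h$, and output $h\circ\hat z$. With
probability at least $2/3$ its error is at most $\epsilon/2+O(m\epsilon')\le\epsilon$.

DNF formulae and automata have the required closure properties, and DNF formulae are
efficiently learnable by \cite{BJ}. The phase state of a width-$s$ automaton $g'$ on $r$
variables is a matrix product state of bond dimension at most $s$. Fact \ref{fact:mps}
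gives a state $\phi$ with efficiently computable amplitudes such that
$|e^{i\varphi}\phi-|g'\ra|_2^2\le2\epsilon$ for some angle $\varphi$.

Let $i^a$ be a fourth root of unity within angle $\pi/4$ of $e^{i\varphi}$. Each point
$y$ at which ${\rm sign}\,{\rm Re}(i^a\phi(y))\ne g'(y)$ contributes at least $2^{-r-1}$
to the squared distance. So one of the four hypotheses of this form has error at most
$4\epsilon$, and testing on examples selects one with error $O(\epsilon)$. Hence automata
are efficiently learnable as well. \qed

\subsection{Black-Box Top Functions}

{\bf Proof of Theorem \ref{thm:learn}(a):}
Let $Q=\lceil Cm/\epsilon\rceil$, $\epsilon'=\epsilon/(CmQ)$ and
$\epsilon''=\epsilon'/(2000m)$. We first determine which input of $g$ each recovered
unit feeds. Choose a random threshold $\tau\in[\epsilon',2\epsilon']$. It is likely that
no influence is within $\epsilon''$ of $\tau$.

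Run the algorithm of Theorem \ref{thm:main} with parameter $\epsilon''/(10m)$. Estimate
the influence of each recovered unit to within $\epsilon''/2$, using Lemma
\ref{lem:probe} with $\delta=\frac12$, and keep the units whose estimates exceed $\tau$.
These are exactly the units in $J=\{j:p_j>\tau\}$, and we have them in order. We find
the set $J$ itself by estimating the influences with the black box for $g$.

Fix the other variables at random to obtain $g_0$. By (\ref{eq:fix}) and Markov's
inequality it is likely that $\Pr[g\ne g_0]=O(m\epsilon')$. Lemma \ref{lem:convert} now
supplies $Q$ examples of $g'(y)=g_0(\sigma y)$, up to a small trace distance.

It remains to solve a Boolean hidden shift problem, which we do as in \cite{Simon,GRR}.
Apply a Hadamard gate to the label of an example, and multiply by $g_0(y)$ when that
qubit is $0$. This gives $(|g_0\ra|0\ra+|g'\ra|1\ra)/\sqrt2$. Measuring all qubits in the
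Hadamard basis yields a set $S$ with probability $\hat g_0(S)^2$, together with the value
$\prod_{j\in S}\sigma_j$.

By Gaussian elimination we find a vector $\sigma'$ consistent with all $Q$ outcomes.
For any fixed $\sigma'$, Parseval's identity gives
$$
\Pr_y[g_0(\sigma y)\ne g_0(\sigma'y)]=
\Pr_S\Big[\prod_{j\in S}\sigma_j\ne\prod_{j\in S}\sigma'_j\Big].
$$
By a union bound over the at most $2^m$ candidates, it is likely that this is at most
$\epsilon/2$ for every consistent $\sigma'$. We output the hypothesis
$g_0(\sigma'\hat z(x))$. \qed

\section{Lower Bounds for Classical Queries}\label{sec:hard}

Both lower bounds rest on the fact that distinct points chosen without knowledge of the
frequencies have very different feature vectors.

\subsection{An Unconditional Bound}

{\bf Proof of Theorem \ref{thm:hard}(a):}
Choose the pairs $(\alpha_j,\beta_j)$ independently and uniformly from
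$(0,\frac15]\times[0,1)$, and sort them by frequency. Let $g$ be a uniformly random
function. Genericity follows from Lemma \ref{lem:random}, and the claim about influences
from a Chernoff bound.

Consider an algorithm making $q$ queries, and count the test point as one more query to
$f$. In an ideal experiment we answer every new query, to $f$ or to $g$, with an
independent random bit. The queries and the output are then independent of the layer.
So the prediction is correct with probability at most $\frac12+q/T$, and an output
number is within $1/T$ of some $\alpha_j$ with probability at most $10m/T$.

The real experiment can be coupled with the ideal one until either two distinct queries
to $f$ have the same feature vector, or the feature vector of a query to $f$ equals a
query to $g$. We bound the probability of these events in the ideal experiment. For
fixed $x\ne x'$, Lemma \ref{lem:random} gives $\Pr[z(x)=z(x')]\le(39/40)^m$. For fixed
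$x$, the vector $z(x)$ is uniform. The two experiments therefore differ with probability
at most $(q+1)^2((39/40)^m+2^{-m})$. This is $o(1)$ when $q\le2^{cm}$ for a small
constant $c$. \qed

\subsection{Hardness of Learning Automata}

Consider a hypergraph on $v$ vertices whose edges are ordered $D$-tuples of distinct
vertices. It is {\em $r$-expanding} if any $t\le r$ edges cover at least $0.9Dt$
vertices. A predicate $\Phi$ on $D$ bits defines a generator, which assigns a random bit
to each vertex and outputs the value of $\Phi$ on each edge. The following is a
polynomial-stretch form of the conjecture introduced by Goldreich \cite{Gol} and studied
for pseudorandomness by Applebaum and Raykov \cite{AR}.

\begin{assumption}\label{ass:gold}
There is a constant $c_0<1$ such that for every $c$ there are arbitrarily large $D$ and
predicates $\Phi$ on $D$ bits with the following property. For any sequence of
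$v^{c_0}$-expanding hypergraphs with $v\to\infty$ vertices and at most $v^c$ edges,
polynomial-size circuits distinguish the output of the generator from uniform bits with
advantage $o(1)$.
\end{assumption}

Daniely and Vardi \cite{DV} used such generators to show that automata are hard to learn
from random examples. With membership queries ordinary automata are easy to learn, so
here the hardness must also use the hidden layer. We use it to arrange that any fixed
set of queries defines an expander, by means of tabulation hashing (see \cite{Tho}).

\medskip\noindent{\bf Proof of Theorem \ref{thm:hard}(b):}
Suppose that such a learner exists. Let $N$ be the largest power of two with $N^6\le m$,
so that $b=\poly(N)$. The learner's examples and queries, together with $N$ further
uniform test points, number at most $N^c$ for some constant $c$. Take $D$ and $\Phi$
from Assumption \ref{ass:gold} with $(1-c_0)D/10\ge c+1$. The vertex set is
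$[D]\times\Z_N$.

{\em The target.} Divide $(0,\frac15]$ into $DN^2$ equal intervals, indexed in
lexicographic order by $(i,u)\in[D]\times[N^2]$. Distribute the $m$ units among them as
evenly as possible. Each unit receives a uniform frequency in its interval and a uniform
offset. By Lemma \ref{lem:random} the layer is generic except with negligible
probability.

Let $y_{i,u}(x)$ be a random ${\mathbb F}_2$-linear hash, with $N^2$ possible values, of
the bits of $z(x)$ which belong to interval $(i,u)$. Let $F_{i,u}$ be a random table
mapping these values to $\Z_N$, and let $\rho$ be a random assignment of bits to the
vertices. Define
$$
h_i(x)=\sum_{u}F_{i,u}(y_{i,u}(x)),\qquad
f(x)=\Phi\big(\rho(1,h_1(x)),\dots,\rho(D,h_D(x))\big).
$$
An automaton reading $z(x)$ in order needs to remember only a partial hash, a partial
sum and at most $D$ bits of $\rho$. Its width is $O(2^DN^3)$, which is at most $m$.

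{\em Expansion.} Fix at most $N^c$ distinct points, and associate with each point $x$
the edge $((i,h_i(x)))_{i\in[D]}$. Each interval has length $1/(5DN^2)$ and holds at
least $N^4/(2D)$ units. By Lemma \ref{lem:random}, two given points agree on all the
units of a given interval with probability at most $\exp(-N^2/(80D^2))$. We may assume
that this never happens.

For a given pair of points and a given $i$, the hashes $y_{i,u}$ then collide
independently for the $N^2$ values of $u$, each with probability $N^{-2}$. There are $N$
or more collisions with probability at most $1/N!$. We may assume that this never
happens either.

It follows that among any $N$ of our points, and for each $i$, every point has a value
of $u$ at which its hash differs from all the others. The table entry which it reads
there is read by no other point of the set. So over the choice of the tables, the edges
of any $N$ points are independent and uniform.

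Take $t\le(DN)^{c_0}$ points and reveal their $Dt$ vertices one at a time. Each repeats
an earlier vertex with probability at most $t/N\le DN^{c_0-1}$. Hence the probability
that the hypergraph is not $(DN)^{c_0}$-expanding is at most
$$
\sum_{t\ge1}\Big(N^c\,2^D\big(DN^{c_0-1}\big)^{D/10}\Big)^t=O(1/N).
$$

{\em The reduction.} Since the learner is nonadaptive, all the points are independent of
$f$. Their labels are the output of the generator on the hypergraph above. Consider the
test which runs the learner on given labels and accepts if the hypothesis is right on at
least $60\%$ of the test points.

On the true labels it accepts with probability at least $2/3-o(1)$. On uniformly random
labels it accepts with probability $o(1)$. By averaging we can fix all the random
choices except $\rho$ so that the hypergraph is expanding and the advantage is at least
$1/2$. This contradicts Assumption \ref{ass:gold}. \qed

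\section{Conclusion and Future Directions}

Quantum examples reveal a generic layer of square waves regardless of the function
computed above it, while classical queries in general do not. The main question left
open is whether Theorem \ref{thm:hard}(b) holds for adaptive queries under a standard
assumption. Our reduction needs the hypergraph to be fixed before any label is seen.

We have made no attempt to optimize the running time or the requirement
$m=O(b^{1/4})$. It would also be interesting to treat smooth activation functions. Step 1
of Lemma \ref{lem:decode} does not use the shape of the wave, but without
discontinuities the indices have light tails, and a different way of finding the basis
would be needed.

\appendix

\section{Proofs of the Preliminary Lemmas}\label{sec:app}

\noindent{\bf Proof of Lemma \ref{lem:random}:}
An interval of length $\Lambda$ contains measure at most $2x(\Lambda+1)$ of points within
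$x$ of an integer. So if $\alpha$ is uniform on an interval of length $\ell\le1$, then
$\Pr[\|c\alpha+y\|\le x]\le4x/\ell$ for every nonzero integer $c$ and real $y$. A union
bound over at most $(3H)^m=3^mT^{1/10}$ vectors shows that (\ref{eq:gen}) fails with
probability at most $4\cdot3^mT^{-1/20}$.

For the second claim, $\|\alpha(t-t')\|>\ell/8$ with probability at least $\frac12$.
Given $\alpha$, the two signs differ with probability $2\|\alpha(t-t')\|$. \qed

\bigskip\noindent{\bf Proof of Lemma \ref{lem:equi}:}
The Erd\H{o}s--Tur\'an--Koksma inequality (\cite{DT}, Theorem 1.21) implies that for any
points $y_1,\dots,y_N$ of the torus, the error for any box is at most
$$
2^{O(m)}\Big(\frac1H+\sum_{0<|c|_\infty\le H}
\Big|\frac1N\sum_te^{2\pi i\,c\cdot y_t}\Big|\Big).
$$
For our points each term of the outer sum is at most
$1/(2N\|c\cdot\alpha\|)\le T^{-1/4}$. That sum is therefore at most
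$3^mT^{-3/20}\le3^m/H$. The second claim follows by conditioning on $x_2,\dots,x_d$,
which only translates the boxes. \qed

\bigskip\noindent{\bf Proof of Lemma \ref{lem:shift}:}
Let $\rho$ be a power of two within a factor $2$ of $H^{-1/(2m)}$. This is negligible. A
cube of side $\rho$ has volume at least $2^{-m}H^{-1/2}$, so by Lemma \ref{lem:equi} some
integer $0\le t<Z=\lceil\sqrt T\rceil$ has $\|t\alpha_j-y_j\|\le\rho$ for all $j\in J$.

Let $\hat\alpha$ be the vector of estimates. The lattice generated by
$(\hat\alpha,\rho/Z)$ and the vectors $(e_j,0)$, $j\in J$, then has a point within
$2\rho\sqrt{m+1}$ of $(y,0)$. Fact \ref{fact:lll} finds a point within $2^{O(m)}\rho$.
Its coefficient $\Delta$ on the first generator satisfies
$|\Delta|\le2^{O(m)}Z\le T^{2/3}$ and $\|\Delta\hat\alpha_j-y_j\|\le2^{O(m)}\rho$.
Replacing $\hat\alpha_j$ by $\alpha_j$ costs at most $T^{-1/3}$. \qed

\bigskip\noindent{\bf Proof of Lemma \ref{lem:fourier}:}
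Let $G(\theta)=g(\sq(\theta_1),\dots,\sq(\theta_m))$. Expanding $g$ in parities shows that
$|\hat G(k)|^2=\mu(k)$.

Put $L=\lfloor H/2\rfloor$, and let $\psi$ be the $L$-th Fej\'er mean of $\sq$. It is a
trigonometric polynomial of degree at most $L$ with values in $[-1,1]$. It is within
$O(L^{-1/2})$ of $\sq$ at all points at distance at least $L^{-1/2}$ from the two jumps.
Let $\tilde G(\theta)$ be the multilinear extension of $g$ evaluated at
$(\psi(\theta_1),\dots,\psi(\theta_m))$. Then
$|G(\theta)-\tilde G(\theta)|\le\sum_j|\sq(\theta_j)-\psi(\theta_j)|$. So the mean of
$|G-\tilde G|^2$ is negligible on the torus and, by Lemma \ref{lem:equi}, also on the
points $\theta(x)$.

Consequently $|f\ra$ is negligibly far from $\sum_{|k|_\infty\le L}a_k|\phi_k\ra$, where
$$
|\phi_k\ra=|X|^{-1/2}\sum_xe^{2\pi i\,v_k\cdot x}|x\ra,\qquad v_k=\sum_jk_jw_j .
$$
By Parseval's identity, $\sum_k\big||a_k|^2-\mu(k)\big|$ is negligible.

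Fourier sampling $|\phi_k\ra$ gives independent coordinates. Coordinate $i$ takes each
value $\xi\in T^{-1}\Z/\Z$ with probability at most $(2T\|\xi-v_{k,i}\|)^{-2}$. Summing
this bound shows that its error exceeds $E/T$ with probability at most $1/E$.

It remains to rule out interference between different $k$. From the transform of each
$|\phi_k\ra$, delete the part whose first coordinate is more than $T^{-1/3}$ from
$k\cdot\alpha$. Each deleted part has norm at most $T^{-1/3}$, so the sum changes by at
most $(3H)^mT^{-1/3}$, which is negligible. By (\ref{eq:gen}) the remaining parts have
disjoint supports. The outcome is therefore negligibly far from the mixture, with weights
$\mu(k)$, of the distributions obtained from the states $|\phi_k\ra$. \qed

\end{document}
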